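# One new situation is enough: a short proof that toolbox re-adaptation is intractable

Claude

*Autonomous unpublished manuscript*

**Abstract** Rich et al. (2021) showed that re-adapting a size-bounded toolbox of heuristics after a minimal change in the environment is NP-hard under Turing reductions, even when a good enough toolbox is promised to exist. Their proof combines three reductions, one of which rebuilds an environment through many rounds of oracle calls. We replace all three by a single direct reduction from Vertex Cover. The old environment is handled optimally by always answering "yes". The new environment adds one situation, in which nothing happens and the right answer is "no". This construction proves that both adaptation and re-adaptation are hard, with or without the promise, for every fixed rational performance threshold in (0, 1]. For the decision problems the reduction is many-one, and for the promise problems it makes one query.

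**Keywords** Ecological rationality · Adaptive toolbox · Fast-and-frugal trees · Re-adaptation · NP-hard · Vertex Cover

## 1 Introduction

A rule can be easy to follow and hard to find. This matters for the Adaptive Toolbox theory, which explains successful reasoning by a stock of simple heuristics that evolution or learning has fitted to the environment (Gigerenzer et al. 1999). Otworowska et al. (2018) formalized the task of producing such a fit and proved it NP-hard.

One might reply that organisms never face this task from scratch. They inherit a toolbox that works, and need only repair it when the world changes a little. The main theorem of Rich et al. (2021, Theorem 3.3) answers this reply: repair is NP-hard too, even under the promise that a repair exists.

Their proof, the simplest we know of in the literature, has three stages. The first reduces Dominating Set to adaptation from scratch (their Theorem 3.1). The second treats the promise, using a reduction from Satisfiability under which toolboxes can be translated back into truth assignments (their Theorem 3.2). The third reduces adaptation to re-adaptation. It assembles the target environment one event, action or situation at a time, tries the possible extensions in each round, and argues that no choice has to be undone. The second and third stages are then combined.

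We show that one construction does all of this. A hard environment can be obtained by adding a single situation to an environment with an obvious solution, so there is no need to assemble it gradually. The proof uses one chain of inequalities and the fact that a heuristic cannot distinguish situations that agree on every event it inspects. The only result it takes from elsewhere is the NP-hardness of Vertex Cover.

The ingredients have a history. Encoding a covering problem by one example per constraint, plus one example with the opposite label, is standard in learning theory (see Haussler 1988 for conjunctions, and Hancock et al. 1996 for decision lists and trees). Apart from padding, our new environment is the graph case of the Hitting Set construction of Ordyniak and Szeider (2021). The first reduction of Rich et al. is a close relative. Nearest to our key observation is a remark of Gahlawat and Zehavi (2025), that the Ordyniak–Szeider instance can be classified without any tests once a single error is allowed. Letting one new constraint destroy a trivial solution is a method used by Liberatore (2004) for Satisfiability. From Rich et al. we keep two devices: padding with situations in which every action fails, and handling a promise by checking the oracle's reply. Our contribution is to combine these ideas into a direct proof for re-adaptation, with the padding chosen so that the same threshold works before and after the change.

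### 1.1 Overview

Section 2 gives the model and a small example. Section 3 states the results and sketches their proofs. Section 4 considers objections and compares the argument with its predecessor. Complete proofs are in the Appendix.

## 2 Formalizing adaptation and re-adaptation

### 2.1 Computational-level theory

We use the model of Rich et al. (2021). An *environment* Γ = (E, S, A, D) has finite sets E of events, S of situations and A of actions. In each situation some events occur and the others do not, and several situations may have the same events. The set D(s) ⊆ A, which may be empty, contains the actions that are *satisfactory* in s.

**Definition 2.1** A *cue* asserts that a given event occurs, or that it does not. In either case it *tests* that event. A *fast-and-frugal tree* is a list of cue–action pairs followed by a default action. In a given situation it returns the action of the first true cue, or the default if no cue is true. Its *size* is its number of cues.

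**Definition 2.2** A *toolbox* T consists of fast-and-frugal trees, called its *heuristics*, and a *selector*. The selector is a fast-and-frugal tree with heuristics in place of actions. The action T(s) is found by running the selector on s and then running the heuristic it returns. The *ecological rationality* of T in Γ is the fraction of situations s ∈ S with T(s) ∈ D(s).

When there is only one heuristic, the selector has no choice to make, and we identify the toolbox with that heuristic.

Let #h and |h| be positive integers and let er_min be a threshold. Call a toolbox *adequate* for Γ if it has at most #h heuristics, each of size at most |h|, and its ecological rationality in Γ is at least er_min. Since the threshold is part of the input below, we take it to be rational. Irrational thresholds are treated in Sect. 4.1.

> **Toolbox Adaptation**
>
> *Input:* An environment Γ and the bounds #h, |h| and er_min.
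>
> *Output:* A toolbox adequate for Γ, or ⊥ if there is none.

> **Toolbox Re-adaptation**
>
> *Input:* An environment Γ, the bounds #h, |h| and er_min, a toolbox T₀ adequate for Γ, and an environment Γ′ obtained from Γ by adding at most one event, situation or action.
>
> *Output:* A toolbox adequate for Γ′, or ⊥ if there is none.

### 2.2 Illustration

Suppose an animal must decide whether to flee, and can notice four warning signs a, b, c and d. So far it has met only the first three situations below.

| Situation | Events that occur | Flee? |
|---|---|---|
| 1 | a, b | yes |
| 2 | b, c | yes |
| 3 | c, d | yes |
| new | none | no |

Until the new situation arrives, always fleeing is a perfect strategy. Afterwards, a perfect heuristic must test at least one sign from each dangerous situation, since it would otherwise confuse that situation with the safe one. The tree "if b, yes; if c, yes; otherwise no" succeeds, and no tree with one cue does. Choosing the cues amounts to choosing vertices that touch every edge of the path a–b–c–d.

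## 3 Computational complexity analyses

### 3.1 Primer on reductions and promises

The *decision version* of either problem asks whether the required toolbox exists. It is NP-hard under *many-one* reductions if some polynomial-time map from an NP-hard problem to it preserves yes and no answers.

The *promise version* asks for the toolbox, given that it exists. An oracle for this version must return an adequate toolbox on every legal input that keeps the promise, and may return anything on other inputs. The promise version is NP-hard under *Turing* reductions if an NP-hard problem can be decided in polynomial time with any such oracle. In that case, unless P = NP, no algorithm solves it in polynomial time on the inputs that keep the promise. Such an algorithm, stopped at its time bound, could serve as the oracle.

We reduce from the following problem, which is NP-hard (Karp 1972).

> **Vertex Cover**
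>
> *Input:* A graph G with vertex set V, and an integer k.
>
> *Question:* Does G have a *vertex cover* of size at most k, that is, a set of at most k vertices containing an endpoint of every edge?

We assume that G has an edge and that 1 ≤ k ≤ |V|, since the other instances are trivial.

### 3.2 Intractability results

The following statement contains Theorems 3.1, 3.2 and 3.3 of Rich et al. (2021).

**Theorem 3.1** *Fix any rational ρ ∈ (0, 1]. For both Toolbox Adaptation and Toolbox Re-adaptation, restricted to er_min = ρ, two actions and #h = 1:*

*(a) the decision version is NP-hard under many-one reductions;*

*(b) the promise version is NP-hard under Turing reductions that make one query.*

*Proof (sketch)* Carry out the example of Sect. 2.2 on an arbitrary graph with m edges, and pad the old environment to ⌊m/ρ⌋ situations with situations in which every action fails. Always answering "yes" meets the threshold. After the new situation is added, the threshold can be met only by separating it from every edge, and this requires testing a vertex cover. The Appendix gives the complete proof. ∎

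The same construction gives the two corollaries of Rich et al.

**Corollary 3.1** *Statements (a) and (b) hold for both problems when er_min = 1, there are two actions, and exactly one action is satisfactory in each situation.*

*Proof (sketch)* At threshold 1 no padding is added. ∎

Theorem 3.1 already covers trivial selectors. For trivial heuristics, we must say how #h limits the selector. We count one heuristic for each exit of the selector, so that it has at most #h − 1 cues. This convention is used only in the next result.

**Corollary 3.2** *With one heuristic counted per selector exit, statements (a) and (b) hold for both problems when er_min = 1 and |h| = 1, with #h part of the input. They also hold if every heuristic must in addition be constant.*

*Proof (sketch)* Let the selector test the cover. ∎

## 4 Discussion

### 4.1 Objections

**The Irrational Threshold Objection** *A threshold that is fixed in advance, rather than written in the input, could be any real number.*

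Rationality of ρ is used only to compute the number N = ⌊m/ρ⌋ of old situations. For an arbitrary real ρ ∈ (0, 1], fix an integer c ≥ 1/ρ and query the oracle on the construction for each N = m, …, cm. Accept if the events tested in some reply form a vertex cover of size at most k. This never accepts wrongly, whatever the replies are. If such a cover exists, the query with N = ⌊m/ρ⌋ is legal and keeps the promise, so its reply supplies one. Both problems therefore remain NP-hard under Turing reductions, even with the promise.

**The Repetition Objection** *The hardness might depend on allowing many copies of one situation.*

Only padding creates copies, and the proof never uses which events occur in a padding situation. One can give each padding situation a new event of its own that occurs nowhere else. All situations are then distinct, and the proof is unchanged.

**The Poor Inheritance Objection** *The old toolbox is too crude to be a fair starting point.*

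It has the highest ecological rationality possible in the old environment, and it needs no information at all. Neither accuracy nor frugality gives a reason to replace it. A luckier organism might, of course, have inherited a toolbox that already tests a small cover. Like the theorem of Rich et al., ours is a worst-case result and does not say that every old toolbox is useless (see Liberatore 2004 on this distinction).

### 4.2 Lessons

For adaptation from scratch, our argument is a leaner form of a familiar reduction. The main saving is that the robustness theorems need no further construction. The earlier proof for re-adaptation uses |E| + |A| + |S| − 3 rounds of queries, a search among extensions in each round, an argument against backtracking, and a detour through Satisfiability. All of these are replaced by the observation that the constant toolbox is adequate before the last situation arrives.

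The shorter proof also gives a little more. It makes re-adaptation hard under many-one reductions, and does so at each fixed rational threshold. It shows, too, how a small change can be so costly. The old situations already encode a hard problem, but the organism has no need to solve it until one new situation must be told apart from all of them.

## A Appendix

Each result is repeated here with its complete proof.

**Theorem 3.1** *Fix any rational ρ ∈ (0, 1]. For both Toolbox Adaptation and Toolbox Re-adaptation, restricted to er_min = ρ, two actions and #h = 1:*

*(a) the decision version is NP-hard under many-one reductions;*

*(b) the promise version is NP-hard under Turing reductions that make one query.*

*Proof* Let (G, k) be an instance of Vertex Cover with m edges, and put N = ⌊m/ρ⌋. Since m ≤ N ≤ m/ρ < N + 1,

$$
\frac{m}{N+1}\;<\;\rho\;\le\;\frac{m}{N}\;\le\;\frac{m+1}{N+1}. \tag{1}
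$$

Set #h = 1, |h| = k and er_min = ρ. The events are the vertices of G, and the actions are *yes* and *no*. The environment Γ has N situations:

- for each edge, one situation in which exactly its two endpoints occur and only *yes* is satisfactory;
- N − m padding situations, in which all events occur and no action is satisfactory.

Let T₀ always answer *yes*. Its ecological rationality is m/N, so by (1) it is adequate for Γ. Obtain Γ′ by adding the *blank* situation, in which no event occurs and only *no* is satisfactory. As ρ is fixed, this construction takes polynomial time.

By (1), a toolbox reaches the threshold in Γ′ exactly when it succeeds in all m + 1 non-padding situations, that is, when it answers *yes* on every edge and *no* on the blank. We claim that a toolbox adequate for Γ′ exists if and only if G has a vertex cover of size at most k.

(⇐) Given such a cover, test its vertices in turn. Answer *yes* as soon as one occurs, and *no* by default. This tree has at most k cues, and it answers *yes* on every edge and *no* on the blank.

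(⇒) Given an adequate toolbox, let C be the set of vertices tested by its only heuristic, so |C| ≤ k. An edge with no endpoint in C would agree with the blank on every cue, and would receive the same answer. Hence C is a vertex cover.

This proves (a): the input for Toolbox Adaptation is Γ′, and the input for Toolbox Re-adaptation is (Γ, T₀, Γ′), each with the bounds above.

For (b), give that input to the oracle and accept exactly when the reply is adequate for Γ′. This is checked in polynomial time by checking its size and running it on each situation. If G has a cover of size at most k, the promise holds and we accept. Otherwise no reply is adequate and we reject. ∎

**Corollary 3.1** *Statements (a) and (b) hold for both problems when er_min = 1, there are two actions, and exactly one action is satisfactory in each situation.*

*Proof* For ρ = 1 we have N = m, so the only situations are the edges and the blank. Each has exactly one satisfactory action. ∎

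**Corollary 3.2** *With one heuristic counted per selector exit, statements (a) and (b) hold for both problems when er_min = 1 and |h| = 1, with #h part of the input. They also hold if every heuristic must in addition be constant.*

*Proof* Use the same Γ, T₀ and Γ′ with ρ = 1, but set #h = k and |h| = 1. Only the claim in the preceding proof needs checking again.

Given a cover {v₁, …, v_j} with j ≤ k, let the selector test v₁, …, v_{j−1}, each leading, if it occurs, to a heuristic that always answers *yes*. Let the default heuristic answer *yes* if v_j occurs and *no* otherwise. This toolbox is adequate for Γ′.

Conversely, an adequate toolbox tests at most (k − 1) + 1 events when run on the blank. An edge containing none of them would follow the same route and receive the same answer. So these events form a cover.

If heuristics must be constant, take #h = k + 1 instead. The selector can then test a whole cover, with *no* as the default answer. Conversely, the answer of an adequate toolbox depends only on the at most k events tested by its selector, so these form a cover for the same reason. ∎

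## References

Gahlawat, H., & Zehavi, M. (2025). Learning small decision trees with few outliers: A parameterized perspective. arXiv:2505.15648. Preliminary version in *Proceedings of AAAI 2024*.

Gigerenzer, G., Todd, P. M., & the ABC Research Group (1999). *Simple heuristics that make us smart*. Oxford University Press.

Hancock, T., Jiang, T., Li, M., & Tromp, J. (1996). Lower bounds on learning decision lists and trees. *Information and Computation, 126*(2), 114–122.

Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence, 36*(2), 177–221.

Karp, R. M. (1972). Reducibility among combinatorial problems. In R. E. Miller & J. W. Thatcher (Eds.), *Complexity of computer computations* (pp. 85–103). Plenum Press.

Liberatore, P. (2004). The complexity of modified instances. arXiv:cs/0402053.

Ordyniak, S., & Szeider, S. (2021). Parameterized complexity of small decision tree learning. *Proceedings of the AAAI Conference on Artificial Intelligence, 35*(7), 6454–6462.

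Otworowska, M., Blokpoel, M., Sweers, M., Wareham, T., & van Rooij, I. (2018). Demons of ecological rationality. *Cognitive Science, 42*(3), 1057–1066.

Rich, P., Blokpoel, M., de Haan, R., Otworowska, M., Sweers, M., Wareham, T., & van Rooij, I. (2021). Naturalism, tractability and the adaptive toolbox. *Synthese, 198*(6), 5749–5784.
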